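# A short proof of the limit optimality system for penalized Allen-Cahn MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farshbaf-Shaker showed that stationary points of penalized Allen-Cahn control problems, if their controls are bounded in $L^2$, accumulate at solutions of a limit optimality system. We give a short proof based on one identity for the state and one for the adjoint state. It applies to unconstrained distributed controls, $H^1$ initial data with values in $[-1,1]$, $L^2$ targets, and bounded convex or $C^{1,1}$ domains of any dimension. Two conditions of the original statement are false as printed. We give a counterexample and prove their corrected forms. We also show that the bound on the controls is automatic for small penalty parameters.

**Key words.** Allen-Cahn variational inequality, double obstacle potential, MPECs, penalization, optimality conditions.

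**AMS subject classification.** 35K86, 49J40, 49K20

## 1 Introduction

A standard phase field description of an interface driven by its curvature and a force $u$ is

$$\varepsilon\partial_t y-\varepsilon\Delta y-\frac1\varepsilon y+\frac1\varepsilon\partial I_{[-1,1]}(y)\ni u,\qquad y(0)=y_0,\qquad n\cdot\nabla y=0. \tag{1.1}$$

Here $\varepsilon$ measures the width of the interface, and the subdifferential of the indicator function $I_{[-1,1]}$ confines $y$ between the pure phases $\pm1$. To steer $y$ towards targets $y_d$ and $y_T$, one minimizes

$$J(y,u):=\frac{\nu_T}2\|y(T)-y_T\|_{L^2(\Omega)}^2+\frac{\nu_d}2\|y-y_d\|_{L^2(\Omega_T)}^2+\frac{\nu_u}{2\varepsilon}\|u\|_{L^2(\Omega_T)}^2 .$$

**Notation and general assumptions.** Put $\Omega_t:=(0,t)\times\Omega$ and $\Gamma_T:=(0,T)\times\partial\Omega$. We write $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ for the norm and scalar product of $L^2(D)$, and omit the subscript when $D=\Omega_T$. The pairing of $H^1(\Omega)^*$ with $H^1(\Omega)$ is $\langle\cdot,\cdot\rangle$. We use the spaces

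$$\begin{aligned}
\mathcal V&:=L^2(0,T;H^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))\cap H^1(\Omega_T),\\
W(0,T)&:=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*),\\
W_0(0,T)&:=\{v\in W(0,T):v(0)=0\}.
\end{aligned}$$

Constants $C$ never depend on the penalty parameter $\sigma$. Our standing assumption is:

**(H)** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain, convex or of class $C^{1,1}$. The numbers $T,\varepsilon,\nu_T,\nu_d,\nu_u$ are positive, $y_d\in L^2(\Omega_T)$, $y_T\in L^2(\Omega)$, and $y_0\in H^1(\Omega)$ satisfies $|y_0|\le1$ a.e.

The main proof uses weak compactness, Rellich's theorem, the Sobolev chain rule, continuity of traces, and three linear facts.

**(F1)** If $z\in H^2(\Omega)$ and $n\cdot\nabla z=0$ on $\partial\Omega$, then $\|z\|_{H^2(\Omega)}\le C(\|\Delta z\|_\Omega+\|z\|_\Omega)$. See [11, Theorems 2.4.2.7 and 3.2.1.3].

**(F2)** $W(0,T)$ embeds continuously into $C([0,T];L^2(\Omega))$, and for $z,v\in W(0,T)$
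$$\int_s^t\big(\langle\partial_tz,v\rangle+\langle\partial_tv,z\rangle\big)=(z(t),v(t))_\Omega-(z(s),v(s))_\Omega .$$
See [8, Chapter XVIII, §1].

**(F3)** If $z\in\mathcal V$ and $n\cdot\nabla z=0$ on $\Gamma_T$, then for all $t\in[0,T]$
$$2(\partial_tz,-\Delta z)_{\Omega_t}=\|\nabla z(t)\|_\Omega^2-\|\nabla z(0)\|_\Omega^2 .$$
This is [5, Lemme 3.3] for the Dirichlet integral.

### 1.1 The Allen-Cahn MPEC

Minimizing $J$ subject to (1.1) is a mathematical program with equilibrium constraints (MPEC). Optimality conditions for such problems are classically obtained by penalizing the constraint and passing to the limit; see Barbu [1], Mignot-Puel [13] and Ito-Kunisch [12]. For (1.1) this was done by Farshbaf-Shaker [9]. We reprove the main result of that paper, [9, Theorem 6].

Farshbaf-Shaker and Hecht [10] later treated elastic multicomponent systems; see the summary in [2]. Colli, Farshbaf-Shaker and Sprekels [7] approximate by logarithmic potentials, again using successive a priori estimates and Gronwall's lemma. The closest short argument we know is that of Blomeyer and Christof [3, Proposition 4.2]. They test the penalized bilateral heat equation with each penalty term and then invoke parabolic regularity. Their argument involves neither the destabilizing term $-y/\varepsilon$ nor an adjoint equation.

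We retain the general scheme of estimates followed by compactness. Three observations shorten it.

1. **The penalty dominates the destabilizing term.** The penalty term $\mu_\sigma$ satisfies $|y_\sigma|\le2+|\mu_\sigma|/4$ pointwise. Squaring the state equation therefore gives all state and multiplier bounds at once. Squaring is a classical device for sums of monotone operators [5, 6], and the pointwise bound makes it sufficient for this non-monotone equation.
2. **The adjoint state is already bounded in $L^2$.** It is a multiple of the control, so the right-hand side of its energy identity is bounded from the outset.
3. **The adjoint multiplier needs no estimate.** It is a fixed continuous affine function of the state and the adjoint state, so it converges weakly when they do.

Compared with [9, Lemmas 2, 3, 6 and Theorem 6], one state estimate replaces four. All three Gronwall arguments disappear. So do the lower bound on the penalized potential, the auxiliary limit penalties, the exponential change of the adjoint variable, the bound on its time derivative, and Egorov's theorem. We use no result from [9] and no existence or regularity theorem for parabolic problems.

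The statement in [9] needs some corrections. Apart from misprinted coefficients and signs, its conditions (4.8) and (4.11) fail as printed. Remark 1 lists every change.

Sections 2 and 3 contain the two estimates, and Section 4 proves the theorem. Sections 4.1 and 4.2, which the proof does not use, give two supplements and the counterexample.

## 2 The penalized Allen-Cahn variational inequality

We use the penalty of [9], which goes back to Blowey and Elliott [4]. For $0<\sigma<1/4$ let

$$h(s):=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1,\end{cases}\qquad
b_\sigma^\oplus(r):=h\Big(\frac{r-1}\sigma\Big),\qquad b_\sigma^\ominus(r):=-h\Big(\frac{-r-1}\sigma\Big).$$

The functions $b_\sigma^\oplus,b_\sigma^\ominus$ are the derivatives of the $C^2$ penalties $\psi_\sigma^\oplus,\psi_\sigma^\ominus$ of [9]. Their sum $b_\sigma$ is $C^1$, Lipschitz and nondecreasing, and it vanishes on $[-1,1]$. Hence $B_\sigma(r):=\int_0^rb_\sigma$ is nonnegative and vanishes on $[-1,1]$.

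Put $P(r):=\max(-1,\min(r,1))$. Since $s\le h(s)+1/2$, we have

$$|r-P(r)|\le\sigma\big(|b_\sigma(r)|+\tfrac12\big),\qquad\text{and hence}\qquad |r|\le2+\sigma|b_\sigma(r)|. \tag{2.1}$$

The penalized state equation is

$$\varepsilon\partial_ty_\sigma-\varepsilon\Delta y_\sigma-\frac1\varepsilon y_\sigma+\frac1\varepsilon\mu_\sigma=u_\sigma\ \text{ in }\Omega_T,\qquad y_\sigma(0)=y_0,\qquad n\cdot\nabla y_\sigma=0\ \text{ on }\Gamma_T, \tag{2.2}$$

where $\mu_\sigma:=b_\sigma(y_\sigma)$. The positive and negative parts of $\mu_\sigma$ are $\mu_\sigma^\oplus:=b_\sigma^\oplus(y_\sigma)$ and $\mu_\sigma^\ominus:=-b_\sigma^\ominus(y_\sigma)$.

**Lemma 1.** *Assume (H) and $0<\sigma<1/4$. If $(y_\sigma,u_\sigma)\in\mathcal V\times L^2(\Omega_T)$ satisfies (2.2), then*

$$\|y_\sigma\|_{\mathcal V}^2+\|\mu_\sigma\|^2+\sup_{t\in[0,T]}\int_\Omega B_\sigma(y_\sigma(t))\le C(1+\|u_\sigma\|^2).$$

**Proof.** We drop the index $\sigma$. Since $b$ is Lipschitz, $\mu\in H^1(\Omega_T)$. Write (2.2) as

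$$\varepsilon^2\partial_ty-\varepsilon^2\Delta y+\mu=y+\varepsilon u,$$

square both sides and integrate over $\Omega_t$. One mixed term is given by (F3). By the chain rule, $B(y_0)=0$ and Green's formula, the other two are

$$(\partial_ty,\mu)_{\Omega_t}=\int_\Omega B(y(t)),\qquad(-\Delta y,\mu)_{\Omega_t}=\int_{\Omega_t}b'(y)|\nabla y|^2\ge0 .$$

By (2.1), $|y+\varepsilon u|^2\le2(2+\varepsilon|u|)^2+\mu^2/8$. Thus for every $t$

$$\varepsilon^4\Big(\|\partial_ty\|_{\Omega_t}^2+\|\Delta y\|_{\Omega_t}^2+\|\nabla y(t)\|_\Omega^2\Big)+\frac78\|\mu\|_{\Omega_t}^2+2\varepsilon^2\int_\Omega B(y(t))
\le\varepsilon^4\|\nabla y_0\|_\Omega^2+2\big\|2+\varepsilon|u|\big\|^2 .$$

The inequality $\|y(t)\|_\Omega\le\|y_0\|_\Omega+\sqrt T\|\partial_ty\|$ and (F1) supply the remaining parts of the $\mathcal V$-norm. $\square$

## 3 The penalized optimal control problem

The penalized problem is to minimize $J$ subject to (2.2). For an adjoint state $p_\sigma$ put

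$$\lambda_\sigma^\oplus:=(b_\sigma^\oplus)'(y_\sigma)p_\sigma,\qquad\lambda_\sigma^\ominus:=(b_\sigma^\ominus)'(y_\sigma)p_\sigma,\qquad\lambda_\sigma:=\lambda_\sigma^\oplus+\lambda_\sigma^\ominus=b_\sigma'(y_\sigma)p_\sigma .$$

**Definition 1.** Fix $a_d,a_T\in\mathbb R$. A *stationary point* is a triple $(y_\sigma,u_\sigma,p_\sigma)\in\mathcal V\times L^2(\Omega_T)\times W(0,T)$ that satisfies (2.2), the relations

$$p_\sigma=\frac{\nu_u}\varepsilon u_\sigma,\qquad\varepsilon p_\sigma(T)=a_T(y_\sigma(T)-y_T), \tag{3.1}$$

and, for all $v\in L^2(0,T;H^1(\Omega))$,

$$-\varepsilon\int_0^T\langle\partial_tp_\sigma,v\rangle+\varepsilon(\nabla p_\sigma,\nabla v)-\frac1\varepsilon(p_\sigma,v)+\frac1\varepsilon(\lambda_\sigma,v)=a_d(y_\sigma-y_d,v). \tag{3.2}$$

The choice $(a_d,a_T)=(\nu_d,\varepsilon\nu_T)$ gives the system [9, (3.18)–(3.22)] as printed. The choice $(a_d,a_T)=(-\nu_d,-\nu_T)$ gives the Lagrange system of $J$, whose signs appear in [9, (4.4)]. We leave the constants free in order to cover both.

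**Lemma 2.** *Assume (H) and $0<\sigma<1/4$. Every stationary point satisfies $\lambda_\sigma p_\sigma\ge0$ a.e. and*

$$\sup_{t\in[0,T]}\|p_\sigma(t)\|_\Omega^2+\|\nabla p_\sigma\|^2+(\lambda_\sigma,p_\sigma)\le C(1+\|u_\sigma\|^2).$$

**Proof.** We again drop $\sigma$. Clearly $\lambda p=b'(y)p^2\ge0$. Take $v=\mathbf 1_{(t,T)}p$ in (3.2). By (F2),

$$\frac\varepsilon2\|p(t)\|_\Omega^2+\int_t^T\!\!\int_\Omega\Big(\varepsilon|\nabla p|^2+\frac1\varepsilon\lambda p\Big)
=\frac\varepsilon2\|p(T)\|_\Omega^2+\int_t^T\!\!\int_\Omega\Big(\frac1\varepsilon p^2+a_d(y-y_d)p\Big). \tag{3.3}$$

By (3.1), the right-hand side is at most $C(1+\|y(T)\|_\Omega^2+\|y\|^2+\|u\|^2)$. Now apply Lemma 1. $\square$

## 4 Optimality conditions in the limit

**Theorem 1** ([9, Theorem 6], corrected as in Remark 1). *Assume (H). Let $\sigma$ run through a sequence in $(0,1/4)$ tending to zero, and let $(y_\sigma,u_\sigma,p_\sigma)$ be stationary points with $\{u_\sigma\}$ bounded in $L^2(\Omega_T)$. Then there are $y^*,\mu_*^\oplus,\mu_*^\ominus,u^*,p^*,\lambda^*$ such that, along a subsequence,*

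$$\begin{aligned}
y_\sigma&\to y^*&&\text{weakly in }L^2(0,T;H^2(\Omega))\cap H^1(\Omega_T),\\
y_\sigma&\to y^*&&\text{weakly-star in }L^\infty(0,T;H^1(\Omega)),\\
(\mu_\sigma^\oplus,\mu_\sigma^\ominus,u_\sigma)&\to(\mu_*^\oplus,\mu_*^\ominus,u^*)&&\text{weakly in }L^2(\Omega_T)^3,\\
p_\sigma&\to p^*&&\text{weakly in }L^2(0,T;H^1(\Omega)),\\
p_\sigma&\to p^*&&\text{weakly-star in }L^\infty(0,T;L^2(\Omega)),\\
\lambda_\sigma&\to\lambda^*&&\text{weakly in }W_0(0,T)^*.
\end{aligned} \tag{4.1}$$

*For all $v\in W_0(0,T)$ the limit satisfies*

$$\begin{aligned}
\frac1\varepsilon\lambda^*(v)&+\varepsilon\int_0^T\langle\partial_tv,p^*\rangle+\varepsilon(\nabla p^*,\nabla v)-\frac1\varepsilon(p^*,v)\\
&=a_d(y^*-y_d,v)+a_T(y^*(T)-y_T,v(T))_\Omega .
\end{aligned} \tag{4.2}$$

*It also satisfies, almost everywhere,*

$$p^*=\frac{\nu_u}\varepsilon u^*, \tag{4.3}$$

$$\varepsilon\partial_ty^*-\varepsilon\Delta y^*-\frac1\varepsilon y^*+\frac1\varepsilon(\mu_*^\oplus-\mu_*^\ominus)=u^*,\qquad y^*(0)=y_0,\qquad n\cdot\nabla y^*=0\ \text{ on }\Gamma_T, \tag{4.4}$$

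$$\mu_*^\oplus\ge0,\qquad\mu_*^\ominus\ge0, \tag{4.5}$$

$$|y^*|\le1,\qquad\mu_*^\oplus(y^*-1)=0,\qquad\mu_*^\ominus(y^*+1)=0. \tag{4.6}$$

*For every $\sigma$ we have*

$$\lambda_\sigma^\oplus(1-y_\sigma)^+=\lambda_\sigma^\ominus(1+y_\sigma)^+=\lambda_\sigma\big(1-|P(y_\sigma)|\big)=0,\qquad\lambda_\sigma p_\sigma\ge0\quad\text{a.e.}, \tag{4.7}$$

*and in particular*

$$\lim_{\sigma\searrow0}\big(\lambda_\sigma,1-|P(y_\sigma)|\big)=0,\qquad\liminf_{\sigma\searrow0}(\lambda_\sigma,p_\sigma)\ge0. \tag{4.8}$$

*Finally, for each $\omega>0$ there is a measurable set $Q_\omega\subset\{|y^*|<1\}$ with $\operatorname{meas}(\{|y^*|<1\}\setminus Q_\omega)\le\omega$ on which $\lambda_\sigma=0$ for all small $\sigma$ in the subsequence. In particular, $\lambda_\sigma\to0$ uniformly on $Q_\omega$.*

**Proof.**

**Step 1: Linear relations.** Lemmas 1 and 2 give a subsequence with all convergences in (4.1) except the last. By Rellich's theorem on the Lipschitz domain $\Omega_T$, we may also assume that $y_\sigma\to y^*$ in $L^2(\Omega_T)$ and a.e. Continuous linear maps, including the trace maps, preserve weak convergence. Hence (3.1) and (2.2) yield (4.3) and (4.4), and $y_\sigma(T)\to y^*(T)$ weakly in $L^2(\Omega)$. Weak limits of nonnegative functions are nonnegative, which gives (4.5).

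For $v\in W_0(0,T)$, (F2) and (3.1) turn (3.2) into

$$\frac1\varepsilon(\lambda_\sigma,v)=-\varepsilon\int_0^T\langle\partial_tv,p_\sigma\rangle-\varepsilon(\nabla p_\sigma,\nabla v)+\frac1\varepsilon(p_\sigma,v)+a_d(y_\sigma-y_d,v)+a_T(y_\sigma(T)-y_T,v(T))_\Omega .$$

The right-hand side converges to the same expression in $(y^*,p^*)$. That expression is a bounded linear functional of $v\in W_0(0,T)$, which we call $\lambda^*(v)/\varepsilon$. This proves (4.2). Since $W_0(0,T)$ is a Hilbert space, it also proves the last convergence in (4.1).

**Step 2: Complementarity.** By (2.1) and Lemma 1,

$$\|y_\sigma-P(y_\sigma)\|\le C\sigma. \tag{4.9}$$

Therefore $P(y_\sigma)\to y^*$ in $L^2(\Omega_T)$, and $|y^*|\le1$. The function $b_\sigma^\oplus$ and its derivative vanish on $(-\infty,1]$, while $b_\sigma^\ominus$ and its derivative vanish on $[-1,\infty)$. Together with the sign in Lemma 2, this gives (4.7) and (4.8). It also gives

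$$\big(\mu_\sigma^\oplus,1-P(y_\sigma)\big)=\big(\mu_\sigma^\ominus,1+P(y_\sigma)\big)=0 .$$

In each product one factor converges weakly and the other strongly, so $(\mu_*^\oplus,1-y^*)=(\mu_*^\ominus,1+y^*)=0$. Both integrands are nonnegative, and (4.6) follows.

**Step 3: The inactive set.** Write the subsequence as $(\sigma_j)$. The sets

$$E_k:=\{|y^*|<1\}\cap\bigcap_{j\ge k}\{|y_{\sigma_j}|<1\}$$

increase with $k$. By the a.e. convergence they exhaust $\{|y^*|<1\}$ up to a null set. Moreover, $\lambda_{\sigma_j}=0$ on $E_k$ for $j\ge k$. Since $\Omega_T$ has finite measure, we may take $Q_\omega:=E_k$ with $k$ large. $\square$

**Remark 1.** Theorem 1 contains every assertion of [9, Theorem 6], without the restriction $d\le3$, subject to the following corrections of the text available to us.

(a) In [9, (4.4)] the time derivative lacks the factor $\varepsilon$, and the tracking terms have signs opposite to those in [9, (3.21)–(3.22)]. In [9, (4.5)] the factor $\nu_u$ is missing. Equations (4.2) and (4.3) above are the limits for either sign convention.

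(b) Condition [9, (4.8)] reads $|y^*|<1$. It must be $|y^*|\le1$, as in [9, (2.3)].

(c) Condition [9, (4.11)] reads $\lim(\lambda_\sigma,P(y_\sigma))=0$, and it is justified there by the vanishing of the integrand. However, $|P(y_\sigma)|=1$ wherever $\lambda_\sigma\ne0$. What vanishes on that set is the gap between $P(y_\sigma)$ and the obstacle, as stated in (4.7) and (4.8). The gap is also what appears in [9, Section 4.1] and [2, (2.11)].

Section 4.2 shows that the printed conditions in (b) and (c) are false.

### 4.1 Boundedness of the controls and complementary slackness

The same two identities settle two points raised in [9, Remark 2(a),(b)]. There the bound on the controls is an assumption, and the relation $(p_\sigma,\mu_\sigma)\to0$ is regarded as out of reach. That relation was later obtained for the model of [10]; see [2, (2.12)]. Cauchy-Schwarz arguments like the one below are familiar from the elliptic theory, cf. [13].

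**Proposition 1.** *Assume (H). There are $\sigma_0\in(0,1/4)$ and $C>0$, depending only on the data and on $a_d,a_T$, such that every stationary point with $\sigma\le\sigma_0$ satisfies*

$$\|u_\sigma\|\le C,\qquad\int_{\Omega_T}|p_\sigma|(\mu_\sigma^\oplus+\mu_\sigma^\ominus)\le C\sqrt\sigma .$$

*In particular, the boundedness hypothesis in Theorem 1 can be omitted.*

**Proof.** By (2.1), $|b_\sigma(r)|\ge(|r|-2)^+/\sigma$. Integration gives $((|r|-2)^+)^2\le2\sigma B_\sigma(r)$, so $r^2\le8+4\sigma B_\sigma(r)$. Lemma 1 now yields

$$M:=\sup_t\|y_\sigma(t)\|_\Omega^2\le C(1+\sigma\|u_\sigma\|^2).$$

From (3.3) and the terminal condition we get

$$\|p_\sigma(t)\|_\Omega^2\le C(1+M)+C\int_t^T\|p_\sigma(\tau)\|_\Omega^2\,d\tau .$$

Gronwall's lemma and (3.1) give $\|u_\sigma\|^2\le C_1(1+\sigma\|u_\sigma\|^2)$. The first assertion follows for $\sigma\le1/(2C_1)$.

Convexity gives $h(s)\le sh'(s)$, and hence $|b_\sigma(r)|\le b_\sigma'(r)|r-P(r)|$. Thus $|p_\sigma\mu_\sigma|^2\le\lambda_\sigma p_\sigma\,|y_\sigma-P(y_\sigma)|\,|\mu_\sigma|$. By Cauchy-Schwarz, Lemmas 1 and 2, and (4.9),

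$$\int_{\Omega_T}|p_\sigma\mu_\sigma|\le(\lambda_\sigma,p_\sigma)^{1/2}\,\|y_\sigma-P(y_\sigma)\|^{1/2}\,\|\mu_\sigma\|^{1/2}\le C\sqrt\sigma .\qquad\square$$

### 4.2 A counterexample to the two uncorrected conditions

Let $\Omega=(0,1)$ and $T=\varepsilon=\nu_u=\nu_d=\nu_T=1$. The two conventions after Definition 1 become $a_d=a_T=s$ with $s=\pm1$. Take $y_0=1$ and $y_d=y_T=1-2s$.

**Proposition 2.** *For these data, either sign $s$, and every $0<\sigma\le1/17$, there is a stationary point with*

$$1\le y_\sigma\le2,\qquad0\le u_\sigma\le14,\qquad(\lambda_\sigma,P(y_\sigma))\ge\tfrac14 .$$

*Consequently [9, (4.11)] fails along every subsequence. Every limit in Theorem 1 has $y^*\equiv1$, so [9, (4.8)] fails as well.*

**Proof.** For functions of $t$ alone, stationarity means $u=p$ and

$$y'=y+p-b_\sigma(y),\quad y(0)=1,\qquad\quad -p'=p-b_\sigma'(y)p+g(y),\quad p(1)=g(y(1)),$$

where $g(r):=2+s(r-1)$. Note that $1\le g\le3$ on $[1,2]$.

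Let $K:=\{z\in C[0,1]:1\le z\le2\}$. Given $z\in K$, solve the linear problem for $p$ with $z$ in place of $y$. Since $b_\sigma'\ge0$, variation of constants gives $0\le p\le3e+3(e-1)<14$. Then solve the problem for $y$ with this $p$. Its right-hand side is positive at $y=1$. It is negative at $y=2$, because $b_\sigma(2)=1/\sigma-1/2>16$. Hence $y\in K$. For fixed $\sigma$ the map $z\mapsto y$ is continuous and its image is uniformly Lipschitz. Schauder's theorem gives a fixed point, and so a stationary point.

For this point $P(y)=1$, so

$$m:=(\lambda_\sigma,P(y))=\int_0^1b_\sigma'(y)p\,dt .$$

We may assume $m\le1/2$. Integrating the equation for $p$ gives $p\ge1-m\ge1/2$. On $[1,2]$ we have $b_\sigma(r)\le(r-1)b_\sigma'(r)\le b_\sigma'(r)$. Therefore

$$2m\ge\int_0^1b_\sigma(y)\,dt=\int_0^1(y+p)\,dt-y(1)+1\ge\frac32-2+1=\frac12 .\qquad\square$$
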